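\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,setspace,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ATT}{\mathrm{ATT}}

\title{Synthetic Controls Can Extrapolate:\\ Staggered Adoption without Overlap in Large Factor Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
A synthetic control is a convex average, so the method is thought to require treated units inside the convex hull of the untreated ones. We show that this requirement can be dropped when a synthetic control is fitted for every unit and the equations are solved jointly, as proposed by Cao, Lu and Wu. The setting is a linear model with bounded strong factors, bounded and continuously distributed loadings, and independent homoskedastic sub-Gaussian errors. There are $N\to\infty$ units and $T$ pre-treatment periods, with $\log^3N\ll T=O(N^2)$. The solution is confined to a sufficiently wide fixed band around difference-in-differences. Event-time effects averaged over a positive share of units are then estimated consistently under every non-anticipating adoption rule that leaves a positive share untreated. The reason is that unpenalized synthetic control weights act as an analytic kernel, which is entropy balancing on the latent loadings when $T\ll N^2$. For longer panels the conclusion holds if the loadings have convex support and the never-treated units cover an edge of it.
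\end{abstract}

\section{Introduction}

When a policy spreads from one jurisdiction to the next, those that hold out are seldom like those that adopt it. In the study of European board gender policies by \citet{CLW}, the countries without a policy include Cyprus and Malta, while counterfactuals are wanted for France and Belgium.

Both standard designs have trouble with such a comparison. Difference-in-differences (DID) needs the two groups to share a trend. The synthetic control method of \citet{ADH} allows different trends, but asks that a weighted average of donors resemble each treated unit. This is the convex hull condition; see \citet{Abadie}. It looks unavoidable, since an average of donors cannot grow faster than the fastest donor.

Building on \citet{CD}, \citet{CLW} propose a remedy. They fit a synthetic control for every unit from all the others, collect the weights in a matrix $\widehat B$, and choose the treatment effects that make all $N$ equations fit best after treatment. Their theory does not tell us whether this works when the groups are unlike. It fixes $N$ and gives all $N$ population prediction errors mean zero at every date. The change in mean untreated outcomes between any two dates is then a vector $m$ with $m=Bm$, where $B$ is the limit of $\widehat B$. As each row of $B$ averages the other units, this is impossible whenever one unit has a strictly larger trend than all the rest.

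In this paper we show that the remedy works in large panels, with no overlap at all. We use a linear factor model with bounded strong factors, bounded and continuously distributed loadings, and independent homoskedastic sub-Gaussian errors. The only change to the estimator is that it must stay in a fixed band around the DID estimate, wide enough to contain the differential trends. Suppose $\log^3N\ll T=O(N^2)$ and a positive share of units is never treated. Then the estimated effects agree, in mean square across units, with those of an oracle who knows all factors and loadings. Adoption may depend in any way on loadings, factors and past outcomes. For example, the 90\% of units with the steepest trends may all be treated. The weights are the ordinary unpenalized ones, and the number of factors is never used.

The result rests on a description of what these weights converge to. We prove that $\widehat B$ acts on all bounded vectors simultaneously as an explicit kernel, whose shape depends on the limit of $N/\sqrt T$. When $T\ll N^2$, each row is concentrated on a few donors picked by chance, yet it averages like entropy balancing on the unobserved loadings. The estimation error is approximately a fixed point of this kernel, and it is zero on the untreated units. When $T=O(N^2)$, fixed points are analytic functions of the loadings, so they must vanish everywhere.

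It is the sampling noise in the weights that makes the kernel analytic. When $T\gg N^2$ the kernel has a kink, and nonzero fixed points can vanish on all untreated units. Consistency survives if the loadings have convex support and the never-treated units cover an edge of it, as they do under threshold selection. The proof in that case uses an argument from tomography.

We also construct conservative confidence intervals whose length tends to zero. We do not obtain a rate of convergence, and we do not prove that the band can be removed.

Two lines of work are closest to ours. The first studies convex weights. \citet{FP} and \citet{Hirshberg} explain how noise in the donors acts as a ridge penalty. \citet{Ferman} shows that the weights recover the treated unit's loadings in large panels, provided some diffuse convex weights do. The guarantees of \citet{SDID}, \citet{BFR22} and \citet{Eslami} likewise rest on approximate balance by weighted averages of untreated units or periods. Entropy weights are imposed by design in \citet{Hainmueller} and \citet{AH}; here they arise without a penalty. The idea that a treated unit outside the hull can be learned about through its role as a donor is due to \citet{Powell}, who assumes that suitable exact synthetic controls exist. We derive the required invertibility from the model.

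The second line extrapolates by giving up convexity, through regression \citep{HCW,BFR21} or estimated factors \citep{Xu,BN}. These methods need no hull condition and have convergence rates under their own assumptions. We do not claim to be more accurate than they are. To our knowledge, ours is the first proof that ordinary convex synthetic controls contain enough information to extrapolate under arbitrary selection on loadings.

Section 2 states the results. Section 3 works through an example, and Section 4 concludes. Appendix A contains the proofs, and Appendix B verifies the assumptions for a selection model.

\section{Synthetic Control Methods without Overlap}

We describe the model, characterize the weights, and then turn to estimation and inference. For $h\in\R^N$, write $\|h\|$ for the Euclidean norm and $\|h\|_N^2=\|h\|^2/N$. For $x\in\R^r$, write $\tilde x=(1,x')'$. Let $u_+=\max(u,0)$.

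\subsection{A Rubin model}

Units $i=1,\dots,N$ are observed at dates $t=1,\dots,T+S$. Treatment $d_{i,t}\in\{0,1\}$ is zero for $t\le T$ and nondecreasing in $t$. We observe $y_{i,t}=y_{i,t}(0)+d_{i,t}\tau_{i,t}$, where the effects $\tau_{i,t}$ are unrestricted and
\[
y_{i,t}(0)=\alpha_i+\delta_t+\lambda_i'f_t+\eps_{i,t},\qquad \lambda_i,f_t\in\R^r .
\]
The quantities $\alpha_i,\delta_t,\lambda_i,f_t$ are non-random and unknown, and may change with $N$. The integers $r$ and $S$ are fixed. All limits are as $N\to\infty$ with $T=T_N$. A bar denotes an average over $t\le T$, and $Y_t=(y_{1,t},\dots,y_{N,t})'$. Let $U_s$ be the set of units untreated at date $T+s$, so that $U=U_S$ is the never-treated set.

\begin{assumption}\label{a:factor}
(a) The loadings and factors are uniformly bounded. The smallest eigenvalue of $G=T^{-1}\sum_{t\le T}(f_t-\bar f)(f_t-\bar f)'$ is bounded away from zero.

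(b) The empirical distribution of $\lambda_1,\dots,\lambda_N$ converges weakly to a distribution $\mu$ that has a Lebesgue density.
\end{assumption}

\begin{assumption}\label{a:error}
(a) The $\eps_{i,t}$ are independent, with mean zero and common variance $\sigma^2>0$, and $E\exp(\eps_{i,t}^2/C)\le2$. The constants $\sigma$ and $C$ are fixed.

(b) $T/\log^3N\to\infty$.
\end{assumption}

\begin{assumption}\label{a:adopt}
(a) For each $t>T$, the errors at date $t$ are independent of the collection of all earlier errors and all treatment indicators up to date $t$.

(b) $\Pr(|U|\ge\pi N)\to1$ for some $\pi>0$.
\end{assumption}

Nothing relates the loadings of the treated units to those of the untreated. The factors need not be stationary, and they may leave their historical range after $T$. Assumption \ref{a:adopt} allows later adopters to learn from the outcomes of earlier ones.

For an event time $e$, let $D_e$ be the set of cells $(i,t)$ in which unit $i$ is treated for the $e$-th period. The event-time average treatment effect on the treated is
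\[
\ATT_e=|D_e|^{-1}\sum_{(i,t)\in D_e}\tau_{i,t}.
\]
We call $e$ \emph{well represented} if $\Pr(|D_e|\ge cN)\to1$ for some $c>0$.

\subsection{The limit of the weights}

Let $W_i=\{b\in\R_+^N:b_i=0,\ \sum_jb_j=1\}$. The synthetic control for unit $i$ is any measurable solution
\begin{equation}\label{e:sc}
(\widehat a_i,\widehat b_i)\in\arg\min_{a\in\R,\ b\in W_i}\sum_{t=1}^T(y_{i,t}-a-b'Y_t)^2 .
\end{equation}
Stack the intercepts in $\widehat a$, and let $\widehat B$ have rows $\widehat b_i'$.

Let $K$ be the convex hull of the support of $\mu$, with interior $K^\circ$. Since $\mu$ has a density, $\mu(K^\circ)=1$. For $\kappa\in[0,\infty]$ and a standard normal $Z$, define
\[
\rho_\kappa(u)=\begin{cases}u_+,&\kappa=0,\\ E(u+\kappa Z)_+,&0<\kappa<\infty,\\ \exp(u),&\kappa=\infty.\end{cases}
\]

\begin{lemma}\label{l:kernel}
Under Assumption \ref{a:factor}, for each $x\in K^\circ$ there is a unique $\theta(x)\in\R^{r+1}$ such that
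\[
\int\rho_\kappa(\theta(x)'\tilde\lambda)\,\tilde\lambda\,\mu(d\lambda)=\tilde x .
\]
The map $x\mapsto\theta(x)$ is continuous. It is real analytic if $\kappa>0$.
\end{lemma}

Thus $b(x,\lambda)=\rho_\kappa(\theta(x)'\tilde\lambda)$ reweights $\mu$ into a probability distribution with mean $x$.

\begin{theorem}\label{t:weights}
Suppose Assumptions \ref{a:factor} and \ref{a:error} hold and $N/\sqrt T\to\kappa\in[0,\infty]$. Let $K_0\subset K^\circ$ be compact and $I_0=\{i:\lambda_i\in K_0\}$. For $i\in I_0$, put
\[
\Delta_i(h)=\widehat b_i'h-\frac1N\sum_{j=1}^Nb(\lambda_i,\lambda_j)h_j .
\]

(a) $\Delta_i(h)\pto0$ along any non-random sequence of units $i\in I_0$ and vectors with $\|h\|_\infty\le1$.

(b) $\displaystyle\sup_{\|h\|_\infty\le1}\frac1N\sum_{i\in I_0}|\Delta_i(h)|\pto0$.
\end{theorem}

For $\kappa=0$, the kernel is the balancing density of smallest $L^2(\mu)$ norm, as the ridge interpretation of synthetic control suggests. For $\kappa=\infty$, which includes panels with $T$ proportional to $N$, it is instead the balancing density of smallest relative entropy. Part (b) covers vectors $h$ chosen after seeing the data, which is what the joint estimator requires.

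\subsection{An invertibility theorem}

\citet{CLW} assume, in effect, that no nonzero vector supported on the treated units lies in the null space of $I-B$. We prove a large-panel counterpart. For very long panels we need one more condition.

\begin{assumption}\label{a:edge}
(Untreated edge) The support of $\mu$ is convex. There is an open half-space $\mathcal H$ with $\mu(\mathcal H)>0$ such that every open ball $O\subset\mathcal H\cap K$ has a constant $\pi_O>0$ with
\[
\Pr\big(\#\{i\in U:\lambda_i\in O\}\ge\pi_ON\big)\to1 .
\]
\end{assumption}

The slice $\mathcal H\cap K$ may be arbitrarily thin, and every unit outside it may be treated.

\begin{theorem}\label{t:invert}
Suppose Assumptions \ref{a:factor}--\ref{a:adopt} hold.

(a) If $T=O(N^2)$ or Assumption \ref{a:edge} holds, then for every positive sequence $c_N\to0$,
\[
\sup\big\{\|h\|_N:\ \|h\|_\infty\le1,\ h_i=0\text{ for }i\in U,\ \|(I-\widehat B)h\|_N\le c_N\big\}\pto0 .
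\]

(b) Let $\mu$ have mean $x_0$ and covariance $V$, and define the central region
\[
K_c=\{x:\ 1+(x-x_0)'V^{-1}(\lambda-x_0)\ge0\text{ for all }\lambda\in K\}.
\]
If $T/N^2\to\infty$, $K$ is not a simplex, and $\lambda_i\in K_c$ for all $i\in U$, then the conclusion of (a) is false.
\end{theorem}

So $N^2$ is the exact order of $T$ up to which invertibility holds for all loading distributions and adoption rules allowed by Assumptions \ref{a:factor} and \ref{a:adopt}.

\subsection{Estimation of treatment effects}

At date $T+s$, the fit of a candidate effect vector $g\in\R^N$ is
\[
Q_s(g)=\|(I-\widehat B)(Y_{T+s}-g)-\widehat a\|_N^2 .
\]
The DID estimate for a treated unit is
\[
\widehat\tau^{\,\mathrm{did}}_{i,T+s}=(y_{i,T+s}-\bar y_i)-|U_s|^{-1}\sum_{j\in U_s}(y_{j,T+s}-\bar y_j).
\]
Fix any constant $R$ such that
\begin{equation}\label{e:R}
R>\limsup_{N\to\infty}\ \max_{i,j,s}|(\lambda_i-\lambda_j)'(f_{T+s}-\bar f)| .
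\end{equation}
Let $\mathcal G_s$ be the set of $g$ with $g_i=0$ for $i\in U_s$ and $|g_i-\widehat\tau^{\,\mathrm{did}}_{i,T+s}|\le R$ for $i\notin U_s$. The estimator is
\begin{equation}\label{e:est}
(\widehat\tau_{i,T+s})_{i\le N}\in\arg\min_{g\in\mathcal G_s}Q_s(g).
\end{equation}
It equals the estimator of \citet{CLW} whenever the latter is well defined and lies in the band. The constant $R$ need not be tight.

\begin{theorem}\label{t:main}
Suppose Assumptions \ref{a:factor}--\ref{a:adopt} and \eqref{e:R} hold. If $T=O(N^2)$ or Assumption \ref{a:edge} holds, then
\[
\frac1N\sum_{(i,t):\,d_{i,t}=1}(\widehat\tau_{i,t}-\tau_{i,t}-\eps_{i,t})^2\pto0 .
\]
\end{theorem}

An oracle who subtracted the true $\alpha_i+\delta_t+\lambda_i'f_t$ from $y_{i,t}$ would report $\tau_{i,t}+\eps_{i,t}$. The theorem says that the system of synthetic controls reproduces this report. Let $\widehat\ATT_e$ be the average of $\widehat\tau_{i,t}$ over $D_e$.

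\begin{corollary}\label{c:att}
Under the conditions of Theorem \ref{t:main}, $\widehat\ATT_e-\ATT_e\pto0$ for every well represented event time $e$.
\end{corollary}

\subsection{Inference}

Our assumptions do not make the prediction errors stationary, so the usual justification of an end-of-sample test is unavailable. We use a level set of the criterion instead, in the manner of \citet{CHT}. Let $\nu_N=1/\log\min(N,T)$ and
\[
\mathcal C_s=\Big\{g\in\mathcal G_s:\ Q_s(g)\le\min_{\mathcal G_s}Q_s+\nu_N\Big\}.
\]
Let $\underline\gamma_e$ and $\overline\gamma_e$ be the smallest and largest averages over $D_e$ obtained by choosing an effect vector from $\mathcal C_s$ for each $s$.

\begin{theorem}\label{t:ci}
Suppose Assumptions \ref{a:factor}--\ref{a:adopt} and \eqref{e:R} hold, and $e$ is well represented. Then
\[
\Pr\big(\underline\gamma_e-\nu_N\le\ATT_e\le\overline\gamma_e+\nu_N\big)\to1 .
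\]
If also $T=O(N^2)$ or Assumption \ref{a:edge} holds, the length of this interval tends to zero in probability.
\end{theorem}

The interval is conservative at every level. Its coverage does not depend on invertibility, so it remains valid in the case described by Theorem \ref{t:invert}(b).

\subsection{Implementation}

Each step is a convex program.
\begin{description}
\item[\normalfont\textsc{Step} 1.] Solve \eqref{e:sc} for every unit, including the never-treated, with all other units as donors.
\item[\normalfont\textsc{Step} 2.] Choose a generous bound $R$ on differences in trends, solve \eqref{e:est} at each date, and average by event time.
\item[\normalfont\textsc{Step} 3.] Minimize and maximize the same average over the sets $\mathcal C_s$, and widen the range by $\nu_N$ on each side.
\end{description}

\section{An Example without Overlap}

\subsection{Background}

Let $r=1$ and let $\mu$ be uniform on $[0,1]$. At date $T+1$ every unit with $\lambda_i>0.1$ adopts, and $f_{T+1}-\bar f=1$. Consider any estimator that compares the mean of $y_{i,T+1}-\bar y_i$ among the treated with a convex average of the same quantity among the untreated, using weights computed before treatment. The treated loadings average $0.55$ and the untreated ones are at most $0.1$. Given the pre-treatment data, the bias is therefore at least $0.45+o_p(1)$. Under Assumptions \ref{a:factor} and \ref{a:error}, the estimator \eqref{e:est} is consistent for any $R>1$.

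\subsection{Results}

The extrapolation comes from the equations of the \emph{untreated} units. To see this, let $D$ be the treated set and solve only its equations, in the spirit of \citet{DM}. The implied donor weights are $(I-\widehat B_{DD})^{-1}\widehat B_{DU}$. When the inverse exists, these are the hitting probabilities of the Markov chain $\widehat B$. They are convex weights, so the bias bound applies again.

The mechanism is explicit when $\kappa=0$. For $x\le1/3$, the kernel is $b(x,\lambda)=2(3x-\lambda)_+/(9x^2)$. An untreated unit at $x$ thus uses donors as far out as $3x$, some of which may be treated. If the imputation error $h$ is a fixed point of the kernel and vanishes on $[0,0.1]$, then
\[
\int_0^{3x}(3x-\lambda)h(\lambda)\,d\lambda=0\qquad\text{for }0<x\le0.1 .
\]
Differentiating twice gives $h=0$ on $[0,0.3]$. Two more rounds give $h=0$ on $[0,0.9]$ and then on $[0,1]$.

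With two factors, the length of the panel can matter. If $\mu$ is uniform on the unit disk, then $K_c$ is the disk of radius $1/4$. Suppose exactly the units in $K_c$ stay untreated. Theorem \ref{t:invert} gives invertibility when $T=O(N^2)$ and rules it out when $T/N^2\to\infty$.

\section{Conclusion}

A single synthetic control cannot leave the convex hull of its donors, but a system of them can. In the factor model studied here, the bounded joint estimator matches an oracle without any overlap between treated and untreated units. When $T=O(N^2)$, this holds for every non-anticipating adoption rule that leaves a positive share untreated.

The proofs use independent errors with a common variance, and their compactness argument yields no rate. Convergence may be slow, especially for units near the boundary of $K$. Rates, intervals with exact asymptotic coverage, and the behavior of the estimator without the band remain open.

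\appendix
\numberwithin{equation}{section}

\section{Proofs of Results}

Rescale the outcomes so that $\sigma=1$. This changes $R$ and the tolerances only by constant factors. We write $C,c$ for positive constants, $\rho=\rho_\kappa$, and $\eta_N=\sqrt{\log N/T}$.

Let $\eps_i=(\eps_{i,1},\dots,\eps_{i,T})'$. Let $F$ be the $T\times r$ matrix of demeaned pre-treatment factors, and let $\Pi$ project onto the span of its columns and the constant. Put $\widehat\lambda_i=\lambda_i+(F'F)^{-1}F'\eps_i$. As $\Pi$ has rank $r+1$, sub-Gaussian tails give $\max_i\|\Pi\eps_i\|^2=O_p(\log N)$. Hence
\begin{equation}\label{e:small}
\max_i|\bar\eps_i|+\max_i\|\widehat\lambda_i-\lambda_i\|=O_p(\eta_N).
\end{equation}
Concentrate out the intercept in \eqref{e:sc} and divide by $T$. Splitting the residual into its components in the range of $\Pi$ and of $I-\Pi$, the objective becomes
\begin{equation}\label{e:q}
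q_i(b)=\Big\|\widehat\lambda_i-\sum_jb_j\widehat\lambda_j\Big\|_G^2+\frac1T\Big\|\eps_i-\sum_jb_j\eps_j\Big\|^2+O_p(\eta_N^2),
\end{equation}
uniformly in $i$ and $b\in W_i$, where $\|v\|_G^2=v'Gv$.

For a set $J$ of units, let $\mathcal A_J$ be the event that for all $j,j'\in J$,
\[
|T^{-1}\eps_j'\eps_{j'}-1\{j=j'\}|\le C\eta_N,\qquad T^{-1}\sum_{t\le T}|\eps_{j,t}|^3\le C .
\]
For large $C$, $\Pr(\mathcal A_{\{1,\dots,N\}})\to1$. The first bound follows from Bernstein's inequality and a union bound. For the second, all pre-treatment errors are at most $T^{1/6}$ in absolute value, except with probability $2NT\exp(-cT^{1/3})$. Bernstein's inequality for the truncated cubes adds a failure probability of at most $N\exp(-c\sqrt T)$. Both terms vanish by Assumption \ref{a:error}(b).

We use two published results.
\begin{itemize}
\item \emph{Restricted isometry} \citep[Theorem 5.65]{Vershynin}. Let a $T\times N$ matrix $X$ have independent, centered, unit-variance, uniformly sub-Gaussian entries. Let $0<\delta<1$ and $1\le m\le N$, and suppose $T\ge C\delta^{-2}m\{1+\log(N/m)\}$. With probability at least $1-2\exp(-c\delta^2T)$, every $v$ with at most $m$ nonzero entries satisfies $|T^{-1}\|Xv\|^2-\|v\|^2|\le\delta\|v\|^2$.
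\item \emph{Berry--Esseen bound} \citep{Bentkus}. Let $\xi_t\in\R^d$ be independent and centered, and let their sum have identity covariance. The probability that the sum lies in a convex set differs from its standard normal probability by at most $C_d\sum_tE\|\xi_t\|^3$.
\end{itemize}

\begin{proof}[\bfseries\upshape Proof of Lemma \ref{l:kernel}]
The function $P(u)=\int_{-\infty}^u\rho$ is convex, nonnegative and superlinear at $+\infty$. The equation is the first-order condition for minimizing the convex function
\[
V_x(\theta)=\int P(\theta'\tilde\lambda)\,d\mu-\theta'\tilde x .
\]
Take a direction $v\ne0$. If $\mu(v'\tilde\lambda>0)>0$, then $V_x$ tends to infinity along $v$ by superlinearity. Otherwise $v'\tilde\lambda\le0$ on $K$, so $v'\tilde x<0$, and again $V_x$ tends to infinity. A minimizer therefore exists.

At a minimizer, $\int\rho(\theta'\tilde\lambda)\,d\mu=1$. Because $\mu$ gives no mass to hyperplanes, the Hessian $\int\rho'(\theta'\tilde\lambda)\tilde\lambda\tilde\lambda'\,d\mu$ is continuous nearby and positive definite. This gives uniqueness, and the inverse function theorem gives continuity. For $\kappa>0$ the function $\rho$ is entire, so the analytic inverse function theorem applies.
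\end{proof}

\subsection*{The weights}

In this part the conditions of Theorem \ref{t:weights} hold. Define a threshold $\ell$ and an effective number of donors $k$ as follows. If $\kappa<\infty$, take $\ell=0$ and $k=N$. If $\kappa=\infty$, let $\ell>0$ solve $\phi(\ell)/\ell^2=\sqrt T/N$, where $\phi$ is the standard normal density, and take $k=\ell\sqrt T$. In the latter case $\ell\to\infty$, $\ell^2\le2\log N$ eventually, and $k/N=\phi(\ell)/\ell$. In both cases Assumption \ref{a:error}(b) gives
\begin{equation}\label{e:k}
k\to\infty,\qquad k\log N/T\to0,\qquad \ell^2\eta_N+\ell^3/\sqrt T\to0 .
\end{equation}
For $j\ne i$, set
\[
z_{ij}=\eps_i'\eps_j/\sqrt T,\qquad \zeta_{ij}=(k/\sqrt T)(z_{ij}-\ell).
\]

\begin{lemma}\label{l:mom}
Let $i\notin J$, let $E_J$ denote expectation given $(\eps_j)_{j\in J}$, and put $X_j=(N/k)(\zeta_{ij}+u_j)_+$ for $j\in J$. For each fixed $C_0$,
\[
E_JX_j^2=O(N/k),\qquad E_J\Big(\frac1N\sum_{j\in J}h_j\{X_j-\rho(u_j)\}\Big)^2\to0 ,
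\]
uniformly over $i$, $J$, realizations in $\mathcal A_J$, and numbers $|u_j|\le C_0$ and $|h_j|\le1$.
\end{lemma}

\begin{proof}
It suffices to prove the first claim together with
\begin{equation}\label{e:pairs}
E_JX_j=\rho(u_j)+o(1),\qquad E_JX_jX_{j'}=\rho(u_j)\rho(u_{j'})+o(1)\quad(j\ne j').
\end{equation}
Indeed, expanding the square in the second claim then gives $O(1/k)+o(1)$.

Take $d\in\{1,2\}$ distinct members of $J$, labeled $1,\dots,d$. The vector $Z=(z_{i1},\dots,z_{id})'$ equals $\sum_tv_t\eps_{i,t}$, with coefficients $v_t\in\R^d$ that are fixed under $E_J$. On $\mathcal A_J$,
\[
\sum_tv_tv_t'=I+O(\eta_N),\qquad\sum_t\|v_t\|^3=O(T^{-1/2}).
\]
If $\kappa<\infty$, then $Z$ is uniformly sub-Gaussian and converges to $N(0,I)$ along every such sequence of coefficients, by Lyapunov's theorem. The claims follow.

If $\kappa=\infty$, we use Cram\'er's change of measure. Let $\mathbf 1$ be a vector of ones, and let $\widetilde E$ be expectation under the law with density proportional to $\exp(\ell\mathbf 1'Z)$. Note that $\ell\max_t\|v_t\|=O(\ell T^{-1/6})\to0$. Uniformly for $|u|\le1$, the cumulant generating function of $\eps_{i,t}$ is $u^2/2+O(|u|^3)$, with first two derivatives $u+O(u^2)$ and $1+O(|u|)$. By \eqref{e:k},
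\[
\log E_J\exp(\ell\mathbf 1'Z)=d\ell^2/2+o(1).
\]
Under $\widetilde E$, the summands of $Z$ remain independent, $Z$ has mean $\ell\mathbf 1+o(1)$ and covariance $I+o(1)$, and the centered third absolute moments of the summands add up to $O(T^{-1/2})$.

For $p\in\{1,2\}$, let $g_j(w)=\exp(-w)(w+u_j)_+^p$. Since $\ell z_{ij}=\ell^2+\zeta_{ij}$,
\[
E_J\prod_{j\le d}(\zeta_{ij}+u_j)_+^p=\exp\{-d\ell^2/2+o(1)\}\ \widetilde E\prod_{j\le d}g_j\big(\ell(z_{ij}-\ell)\big).
\]
Each $g_j$ is bounded, nonnegative and unimodal, so the last product is a bounded mixture of indicators of rectangles. The Berry--Esseen bound lets us replace $Z$ by a normal vector with the same mean and covariance, at a cost of $O(T^{-1/2})=o(\ell^{-d})$. A change of variables and dominated convergence show that the normal expectation is $(\ell\sqrt{2\pi})^{-d}\{\prod_j\int g_j+o(1)\}$. As $\int g_j=p!\exp(u_j)$ and $\phi(\ell)/\ell=k/N$,
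\[
E_J\prod_{j\le d}(\zeta_{ij}+u_j)_+^p=(k/N)^d\Big\{\prod_{j\le d}p!\exp(u_j)+o(1)\Big\}.
\]
Taking $p=1$ gives \eqref{e:pairs}, and taking $(d,p)=(1,2)$ gives the first claim.
\end{proof}

\begin{lemma}\label{l:row}
For $i\in I_0$, define $\check b_{ii}=0$ and $\check b_{ij}=k^{-1}(\zeta_{ij}+\theta(\lambda_i)'\tilde\lambda_j)_+$ for $j\ne i$. Then $\max_{i\in I_0}\Pr(\|\widehat b_i-\check b_i\|_1>\delta)\to0$ for every $\delta>0$.
\end{lemma}

\begin{proof}
By compactness it is enough to treat a sequence of units $i$ with $\lambda_i\to x\in K_0$. Sums and vectors below run over $j\ne i$.

\medskip\noindent\underline{Step 1} We construct exactly balancing weights close to $\check b_i$. By Lemma \ref{l:mom}, for each fixed $C_0$,
\begin{equation}\label{e:count}
\#\{j:\zeta_{ij}>-C_0\}\le\sum_j(\zeta_{ij}+C_0+1)_+=O_p(k),\qquad\sum_j(\zeta_{ij}+C_0)_+^2=O_p(k).
\end{equation}
Write $\widehat x_j=(1,\widehat\lambda_j')'$ and define
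\[
\Psi_N(\theta)=k^{-1}\sum_j(\zeta_{ij}+\theta'\widehat x_j)_+\widehat x_j-\widehat x_i .
\]
By \eqref{e:small} and \eqref{e:count}, replacing $\widehat x_j$ by $\tilde\lambda_j$ changes this by $o_p(1)$. Lemma \ref{l:mom} and Assumption \ref{a:factor}(b) then give $\Psi_N(\theta)\pto\nabla V_x(\theta)$. On compact sets $\Psi_N$ has Lipschitz constant $O_p(1)$ by \eqref{e:count}, so the convergence is locally uniform.

On any sphere centered at $\theta(x)$, the quantity $(\theta-\theta(x))'\nabla V_x(\theta)$ is bounded below by a positive constant. With probability tending to one, the same is true for $\Psi_N$. As $\Psi_N$ is the gradient of a convex function, it then has a zero inside the sphere. Hence, with probability tending to one, there are zeros $\widehat\theta$ with $\widehat\theta\pto\theta(x)$.

Put $v_j=k^{-1}(\zeta_{ij}+\widehat\theta'\widehat x_j)$ and $b^0_j=(v_j)_+$. Then $b^0\in W_i$ and $\sum_jb_j^0\widehat\lambda_j=\widehat\lambda_i$. By \eqref{e:count}, $b^0$ has $O_p(k)$ nonzero entries, $\|b^0\|^2=O_p(1/k)$, and $\|b^0-\check b_i\|_1=o_p(1)$.

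\medskip\noindent\underline{Step 2} We simplify the objective. Let $\Omega=(T^{-1}\eps_j'\eps_{j'})_{j,j'}-I$. By restricted isometry and \eqref{e:k}, the principal submatrices of $\Omega$ of order at most $2\lceil k\rceil$ have operator norm $o_p(1)$, uniformly.

Sort the entries of $b\in W_i$ in decreasing order and split them into blocks $b^{(1)},b^{(2)},\dots$ of size $\lceil k\rceil$. Since $\|b^{(m+1)}\|\le k^{-1/2}\|b^{(m)}\|_1$, we have $\sum_m\|b^{(m)}\|\le\|b\|+k^{-1/2}$. Summing over pairs of blocks gives $|b'\Omega b|\le o_p(1)(\|b\|^2+1/k)$. By \eqref{e:q} and \eqref{e:k}, up to a term free of $b$, and uniformly on $W_i$,
\begin{equation}\label{e:q0}
q_i(b)=q^0(b)+o_p(1)(\|b\|^2+1/k),
\end{equation}
where
\[
q^0(b)=\|w(b)\|_G^2+\|b\|^2-\frac2k\sum_j\zeta_{ij}b_j,\qquad w(b)=\sum_jb_j\widehat\lambda_j-\widehat\lambda_i .
\]

\medskip\noindent\underline{Step 3} We compare $\widehat b_i$ with $b^0$. As $b^0$ is the projection of $v$ onto the nonnegative orthant, $\|b-v\|^2\ge\|b^0-v\|^2+\|b-b^0\|^2$ for $b\in W_i$. Expanding and using $w(b^0)=0$,
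\[
q^0(b)-q^0(b^0)\ge\|b-b^0\|^2+c\|w(b)\|^2-\frac2k\|\widehat\theta\|\,\|w(b)\|\ge\|b-b^0\|^2-O_p(k^{-2}).
\]
Since $q_i(\widehat b_i)\le q_i(b^0)$, \eqref{e:q0} yields
\[
\|\widehat b_i-b^0\|^2\le o_p(1)\big(\|\widehat b_i-b^0\|^2+\|b^0\|^2+1/k\big).
\]
Thus $\|\widehat b_i-b^0\|^2=o_p(1/k)$. Both vectors sum to one and $b^0$ has $O_p(k)$ nonzero entries, so
\[
\|\widehat b_i-b^0\|_1=2\sum_j(b_j^0-\widehat b_{ij})_+\le O_p(\sqrt k)\,\|\widehat b_i-b^0\|=o_p(1).\qedhere
\]
\end{proof}

\begin{proof}[\bfseries\upshape Proof of Theorem \ref{t:weights}]
Part (a) follows from Lemma \ref{l:row} and from Lemma \ref{l:mom} with $J=\{j:j\ne i\}$ and $u_j=\theta(\lambda_i)'\tilde\lambda_j$.

For (b), we pass from pairwise moments to a uniform bound, an idea familiar from quasi-random graphs \citep{CGW}. By convexity it suffices to consider $h\in\{-1,1\}^N$. Write $b^*_{ij}=b(\lambda_i,\lambda_j)/N$, which is at most $C/N$ for $i\in I_0$. Fix $\delta>0$. Split the units into a fixed number $L$ of blocks of nearly equal size, with $L$ so large that $\sum_{j\in A}b_{ij}^*\le\delta$ for every block $A$ and every $i\in I_0$.

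Call $i\in I_0$ regular if $\|\widehat b_i-\check b_i\|_1\le\delta$ and $\check b_i$ gives mass at most $2\delta$ to the block containing $i$. By Lemmas \ref{l:mom} and \ref{l:row}, the expected number of other units in $I_0$ is $o(N)$.

Now fix a block $A$ with complement $J$. For $i\in A\cap I_0$, put
\[
\Delta_i^*(h)=\sum_{j\in J}(\check b_{ij}-b^*_{ij})h_j .
\]
Given $(\eps_j)_{j\in J}$, these variables are independent across $i$. On $\mathcal A_J$, Lemma \ref{l:mom} bounds the conditional probability that $|\Delta_i^*(h)|>\delta$ by some $p_N\to0$, uniformly in $i$ and $h$. There are $2^N$ sign vectors and at most $2^N$ sets of rows. The conditional probability that some sign vector has at least $\delta N/L$ such rows is therefore at most $4^Np_N^{\delta N/L}$, which tends to zero.

A regular unit satisfies $|\Delta_i(h)|\le|\Delta_i^*(h)|+4\delta$. So, with probability tending to one, every sign vector has $|\Delta_i(h)|\le5\delta$ for all but $2\delta N$ units in $I_0$. For the remaining units $|\Delta_i(h)|\le C$. As $\delta$ is arbitrary, (b) follows.
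\end{proof}

\subsection*{Invertibility}

\begin{lemma}\label{l:uc}
Suppose Assumption \ref{a:factor} holds. Let $h$ be bounded and measurable, and put $H(x)=\int b(x,\lambda)h(\lambda)\,\mu(d\lambda)$ for $x\in K^\circ$. Each of the following implies $H\equiv0$.

(i) $\kappa>0$, and $H$ vanishes on a set of positive Lebesgue measure.

(ii) $\kappa=0$, $\mu$ has support $K$, $H=h$ $\mu$-almost everywhere, and $H$ vanishes on the nonempty intersection of $K^\circ$ with an open half-space.
\end{lemma}

\begin{proof}
Let $\Phi(\theta)=\int\rho(\theta'\tilde\lambda)h\,d\mu$, so that $H(x)=\Phi(\theta(x))$ is continuous. In case (i), $\Phi$ is entire. By Lemma \ref{l:kernel}, $H$ is real analytic on the connected set $K^\circ$, which proves the claim.

In case (ii), we iterate the moment argument behind the local support theorem for the Radon transform; see \citet{Strichartz}. Whenever $m(\theta)=\int(\theta'\tilde\lambda)_+\,d\mu$ is positive, let $x(\theta)$ be the mean of the distribution $(\theta'\tilde\lambda)_+\mu(d\lambda)/m(\theta)$. This mean lies in $K^\circ$, and uniqueness in Lemma \ref{l:kernel} gives
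\begin{equation}\label{e:homog}
\Phi(\theta)=m(\theta)H(x(\theta)).
\end{equation}
Write the half-space as $\{\beta'x<c_0\}$. Let $c^*$ be the supremum of the numbers $c_1$ such that $H=0$ on $K^\circ\cap\{\beta'x<c_1\}$, and suppose $c^*<\infty$.

Put $\theta^*=(c^*,-\beta')'$ and $\iota=(1,0,\dots,0)'$. Then $m(\theta^*)>0$ and $\beta'x(\theta^*)<c^*$. By continuity and \eqref{e:homog}, $\Phi=0$ within some distance $2\delta$ of $\theta^*$. Choose an open ball $O$ around $\theta^*$, of radius at most $\delta$, on which $|(\theta-\theta^*)'\tilde\lambda|<\delta$ for all $\lambda\in K$. We claim that
\[
\Phi(\theta-v\iota)=0\qquad\text{for all }\theta\in O\text{ and }v\ge0 .
\]
For $v\le\delta$ this was just shown. For $v>\delta$ the integrand is supported in $\{\beta'\lambda<c^*\}$, where $h=0$ $\mu$-almost everywhere.

Multiply by $v^{n-1}$ and integrate over $v\ge0$. This gives $\int(\theta'\tilde\lambda)_+^{n+1}h\,d\mu=0$ on $O$ for every $n\ge1$. Differentiating $n$ times in $\theta$ shows that
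\[
\int p(\lambda)(\theta'\tilde\lambda)_+h(\lambda)\,\mu(d\lambda)=0
\]
for every polynomial $p$ and every $\theta\in O$. Since $K$ is compact, $h=0$ $\mu$-almost everywhere on $\{\theta'\tilde\lambda>0\}$. Take $\theta=\theta^*+\delta'\iota\in O$ with $\delta'>0$. As $H=h$ almost everywhere, $H$ is continuous and $\mu$ has full support, we get $H=0$ on $K^\circ\cap\{\beta'x<c^*+\delta'\}$. This contradicts the definition of $c^*$.
\end{proof}

\begin{proof}[\bfseries\upshape Proof of Theorem \ref{t:invert}]
(a) Place the experiments for all $N$ on one probability space. Every subsequence has a further subsequence along which $N/\sqrt T$ converges to some $\kappa$ and, almost surely, the following hold:
\begin{itemize}
\item the convergence in Theorem \ref{t:weights}(b), for a sequence of compact sets whose interiors increase to $K^\circ$;
\item $|U|\ge\pi N$ eventually;
\item if Assumption \ref{a:edge} is imposed, its count bound eventually, for each admissible ball with rational center and radius.
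\end{itemize}
It suffices to show that the supremum tends to zero for every such realization.

Suppose not, and choose admissible vectors $h^N$ with $\|h^N\|_N$ bounded away from zero along a subsequence. Along a further subsequence, the signed measures with mass $h_i^N/N$ at $\lambda_i$ converge weakly. Their limit is $h\,d\mu$ for a function with $|h|\le1$. We may also assume that the measures with mass $1/N$ at $\lambda_i$, $i\in U$, converge to some $\mu_U\le\mu$, whose total mass is at least $\pi$.

Define $H$ as in Lemma \ref{l:uc}. By equicontinuity, $N^{-1}\sum_jb(x,\lambda_j)h_j^N\to H(x)$ uniformly on compact subsets of $K^\circ$. Theorem \ref{t:weights}(b) and $\|(I-\widehat B)h^N\|_N\to0$ then give
\begin{equation}\label{e:strong}
\frac1N\sum_{i:\lambda_i\in K_0}|h_i^N-H(\lambda_i)|\to0\qquad\text{for every compact }K_0\subset K^\circ .
\end{equation}
Test \eqref{e:strong} against continuous functions with compact support in $K^\circ$. Summing over all units shows that $h=H$ $\mu$-almost everywhere. Summing over $U$, where $h^N_i=0$, shows that $H=0$ on $K^\circ\cap\operatorname{supp}\mu_U$.

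This set has positive $\mu$-measure and hence positive Lebesgue measure. So Lemma \ref{l:uc}(i) applies if $\kappa>0$, which is always the case when $T=O(N^2)$. If $\kappa=0$, Assumption \ref{a:edge} implies that the set contains $K^\circ\cap\mathcal H$, and Lemma \ref{l:uc}(ii) applies. In either case $H\equiv0$. The limiting share of units outside $K_0$ can be made arbitrarily small, so \eqref{e:strong} gives $\|h^N\|_N\to0$, a contradiction.

\medskip
(b) Here $\kappa=0$. Let $(X_n)$ be the Markov chain on $K^\circ$ with transition law $b(x,\lambda)\mu(d\lambda)$. It is a bounded martingale, so from a starting point $x$ it converges to some $X_\infty\in K$ with mean $x$. For continuous $\varphi$ on $K$, put $H_\varphi(x)=E_x\varphi(X_\infty)$. By the Markov property, $H_\varphi$ solves
\begin{equation}\label{e:harm}
H(x)=\int b(x,\lambda)H(\lambda)\,\mu(d\lambda).
\end{equation}
In particular it is continuous on $K^\circ$.

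If $x^*$ is an extreme point of $K$, the only distribution on $K$ with mean $x^*$ is the point mass. Therefore $H_\varphi(x)\to\varphi(x^*)$ as $x\to x^*$. Since $K$ is not a simplex, it has at least $r+2$ extreme points, so \eqref{e:harm} has $r+2$ linearly independent bounded solutions. Some nonzero combination $H$, scaled so that $|H|\le1$, satisfies the $r+1$ constraints $\int\tilde\lambda H\,d\mu=0$. By \eqref{e:harm}, $\int H^2d\mu>0$.

For $x\in K_c$, the function $1+(x-x_0)'V^{-1}(\lambda-x_0)$ is a probability density with respect to $\mu$, with mean $x$. Hence $x\in K^\circ$ and this affine function equals $b(x,\lambda)$ on $K$. It follows that $H=0$ on $K_c$.

Set $h_i=H(\lambda_i)$, with $H=0$ outside $K^\circ$. Then $h_i=0$ on $U$. As $H$ is bounded and $\mu$-almost everywhere continuous, $\|h\|_N^2\to\int H^2d\mu$, and $N^{-1}\sum_jb(x,\lambda_j)h_j\to H(x)$ uniformly on compact subsets of $K^\circ$. Theorem \ref{t:weights}(b) now gives $\|(I-\widehat B)h\|_N\pto0$. The conclusion of (a) thus fails for any $c_N$ that tends to zero slowly enough.
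\end{proof}

\subsection*{Estimation and inference}

For a date $T+s$, let $g^*_i=d_{i,T+s}(\tau_{i,T+s}+\eps_{i,T+s})$ be the oracle's report.

\begin{lemma}\label{l:crit}
Under Assumptions \ref{a:factor}--\ref{a:adopt} and \eqref{e:R}, $\Pr(g^*\in\mathcal G_s)\to1$ and
\[
\sup_{g\in\mathcal G_s}\Big|Q_s(g)-Q_s(g^*)-\|(I-\widehat B)(g-g^*)\|_N^2\Big|=o_p(\nu_N).
\]
\end{lemma}

\begin{proof}
We first bound the imbalance and the size of the weights. Let $\Lambda$ have rows $\lambda_i'$. By \eqref{e:small}, \eqref{e:q} and the event $\mathcal A_{\{1,\dots,N\}}$,
\[
q_i(b)=1+\|\lambda_i-\Lambda'b\|_G^2+\|b\|^2+O_p(\eta_N)
\]
uniformly in $i$ and $b\in W_i$. Partition a bounded set containing the loadings into $O(\delta^{-r})$ cells of diameter at most $\delta$. For a unit in a cell with $n\ge2$ units, equal weights on the other members make the sum of the two middle terms at most $C\delta^2+2/n$. For a unit alone in its cell, any weights make it at most $C$. Use the optimality of $\widehat b_i$, sum over $i$, and take $\delta=N^{-1/(r+2)}$. This gives
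\begin{equation}\label{e:fit}
N^{-1}\big(\|(I-\widehat B)\Lambda\|_F^2+\|\widehat B\|_F^2\big)=O_p(\omega_N^2),\qquad\omega_N^2=\eta_N+N^{-2/(r+2)} .
\end{equation}
Since $\eta_N\le T^{-1/3}$ eventually, $\omega_N=o(\nu_N)$.

Put $m=\Lambda(f_{T+s}-\bar f)$ and $\xi_i=(1-d_{i,T+s})\eps_{i,T+s}$. By Assumption \ref{a:adopt}, the average of $\xi_j$ over $U_s$ is $o_p(1)$. Together with \eqref{e:small}, this shows that uniformly over treated $i$,
\[
\widehat\tau^{\,\mathrm{did}}_{i,T+s}-g_i^*=m_i-|U_s|^{-1}\sum_{j\in U_s}m_j+o_p(1).
\]
So \eqref{e:R} gives $\Pr(g^*\in\mathcal G_s)\to1$.

We have $\widehat a=(I-\widehat B)\bar Y$, and $I-\widehat B$ annihilates constants. Hence the residual vector at $g^*$ is $\xi+w$, where
\[
w=(I-\widehat B)(m-\bar\eps)-\widehat B\xi .
\]
Given the earlier errors and the treatments up to $T+s$, the entries of $\xi$ are independent and centered, with variance at most one. Thus $\|\widehat B\xi\|^2$ and $\|\widehat B'\xi\|^2$ have conditional means at most $\|\widehat B\|_F^2$. By \eqref{e:small} and \eqref{e:fit}, $\|w\|_N+\|\widehat B'\xi\|_N=O_p(\omega_N)$.

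Suppose $g^*\in\mathcal G_s$, and let $h=g-g^*$ for $g\in\mathcal G_s$. Then $\|h\|_\infty\le2R$ and $\|(I-\widehat B)h\|_\infty\le4R$. Also $\xi'h=0$, because $\xi$ and $h$ have disjoint supports. Therefore
\[
Q_s(g)-Q_s(g^*)-\|(I-\widehat B)h\|_N^2=\frac2N\big\{\xi'\widehat Bh-w'(I-\widehat B)h\big\}.
\]
By the Cauchy--Schwarz inequality, the right side is $O_p(\omega_N)$ uniformly in $g$.
\end{proof}

\begin{proof}[\bfseries\upshape Proof of Theorem \ref{t:main}]
By Lemma \ref{l:crit}, with probability tending to one, every $g\in\mathcal C_s$ satisfies $\|(I-\widehat B)(g-g^*)\|_N^2\le2\nu_N$. The vector $(g-g^*)/(2R)$ is bounded by one and vanishes on $U_s\supset U$. Theorem \ref{t:invert}(a) gives
\begin{equation}\label{e:diam}
\sup_{g\in\mathcal C_s}\|g-g^*\|_N\pto0 .
\end{equation}
The estimator belongs to $\mathcal C_s$. Summing over the $S$ dates proves the theorem.
\end{proof}

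\begin{proof}[\bfseries\upshape Proof of Corollary \ref{c:att}]
Whether $(i,t)\in D_e$ is determined by the treatments up to date $t$. Assumption \ref{a:adopt}(a), applied date by date, gives
\begin{equation}\label{e:noise}
|D_e|^{-1}\sum_{(i,t)\in D_e}\eps_{i,t}=O_p(N^{-1/2}).
\end{equation}
The average of $\widehat\tau_{i,t}-\tau_{i,t}-\eps_{i,t}$ over $D_e$ is $o_p(1)$ by Theorem \ref{t:main} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[\bfseries\upshape Proof of Theorem \ref{t:ci}]
Lemma \ref{l:crit} implies $Q_s(g^*)\le\min_{\mathcal G_s}Q_s+o_p(\nu_N)$. So, with probability tending to one, $g^*\in\mathcal C_s$ at every date, and the oracle's average over $D_e$ lies in $[\underline\gamma_e,\overline\gamma_e]$. By \eqref{e:noise}, which does not use invertibility, that average differs from $\ATT_e$ by $o_p(\nu_N)$. This proves coverage. The claim about length follows from \eqref{e:diam} and the Cauchy--Schwarz inequality.
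\end{proof}

\section{Primitive Assumptions}

The following model allows anything from random adoption to complete sorting on an index of the loadings.

\begin{condition}[index selection]\label{c:index}
The pairs $(\lambda_i,v_i)$, $i\ge1$, are i.i.d.\ and independent of the errors. The loading $\lambda_i$ has a density and compact convex support. The scalar $v_i$ is independent of $\lambda_i$ and may be identically zero. For fixed $\beta\in\R^r$ and $c_1\ge\dots\ge c_S$,
\[
d_{i,T+s}=1\{\beta'\lambda_i+v_i>c_s\},\qquad\Pr(d_{i,T+S}=0)>0 .
\]
\end{condition}

\begin{lemma}
Under Condition \ref{c:index} and Assumption \ref{a:error}(a), Assumptions \ref{a:factor}(b), \ref{a:adopt} and \ref{a:edge} hold conditionally on almost every sequence of loadings.
\end{lemma}

\begin{proof}
The strong law of large numbers gives Assumptions \ref{a:factor}(b) and \ref{a:adopt}(b), and independence gives Assumption \ref{a:adopt}(a). Let $p(\lambda)=\Pr(v_i\le c_S-\beta'\lambda)$. For some $\delta>0$, the set $\{p\ge\delta\}$ has positive $\mu$-measure. Since $p$ is a nonincreasing function of $\beta'\lambda$, this set is a half-space or all of $\R^r$. It therefore contains an open half-space $\mathcal H$ of positive measure. Each open ball in $\mathcal H\cap K$ contains a ball $O$ with rational center and radius. The share of units that are never treated and have loadings in $O$ converges almost surely to $\int_Op\,d\mu\ge\delta\mu(O)>0$.
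\end{proof}

\end{document}
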